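# Nearly Tight Bounds for Optimizing the Ratio of Monotone k-Submodular Functions with Inexact Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing the ratio $f/g$ of two normalized monotone $k$-submodular functions on $n$ elements when their values are known only approximately. The oracles are fixed but adversarial, with relative errors $\varepsilon_f,\varepsilon_g\le 1/2$. We determine the best approximation ratio achievable with polynomially many queries, up to factors polylogarithmic in $nk$. The result holds for all $n,k,\varepsilon_f,\varepsilon_g$, with no constraint, a total size constraint, or individual size constraints. For equal errors $\varepsilon$ and no constraint, the ratio is $\widetilde\Theta(\min\{n,\sqrt{nk}+\varepsilon nk\})$. In general the two errors play different roles, and errors that are harmless separately can cause a polynomial loss together. One randomized polynomial-time algorithm attains the upper bound in every regime, without knowing the error levels. The lower bound is unconditional.

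**Keywords:** $k$-submodular function · ratio minimization · inexact oracle · query complexity

## 1 Introduction

Cost-effective selection problems often ask for $k$ disjoint subsets of a ground set that have a small cost per unit of benefit. Chan, Loukides and Su [2] formalized this as RS-$k$ minimization, where the cost $f$ and the benefit $g$ are monotone $k$-submodular. They raised two further questions: what can be achieved under size constraints, and what can be achieved when the functions are not exactly $k$-submodular? We answer both, up to logarithmic factors, when inexactness is measured by relative error in the function values.

Let $V$ be a set of $n$ elements. An *item* is a pair $(v,i)\in U=V\times[k]$, which assigns type $i$ to element $v$. There are $N=nk$ items. A *solution* is a set of items with distinct elements, which is the same as $k$ disjoint subsets of $V$. Given an integer $1\le B\le n$, we seek

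$$\mathrm{OPT}=\min\{f(X)/g(X) : X\text{ is a solution},\ |X|\le B\}.$$

The unconstrained problem has $B=n$. A ratio with denominator zero is $+\infty$, and we assume that $g$ is not identically zero.

An algorithm sees only two fixed functions $\tilde f,\tilde g$, which satisfy

$$|\tilde f(X)-f(X)|\le\varepsilon_f f(X),\qquad |\tilde g(X)-g(X)|\le\varepsilon_g g(X)\tag{1}$$

for every solution $X$, where $\varepsilon_f,\varepsilon_g\in[0,1/2]$. It may query solutions of any size. The functions $\tilde f,\tilde g$ need not be monotone or $k$-submodular. Since $\tilde f/\tilde g$ is within a factor 3 of $f/g$, our results also hold when $\tilde f/\tilde g$ is itself the objective.

**Applications.** In the applications of [2], the benefit is an entropy estimated from data, or an influence spread estimated by simulation. The cost may come from an exact price list or from a forecast. The two functions are therefore known to different precision, so we keep their errors separate.

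**Contributions.** Define $\alpha=\alpha(N,B)=\min\{B,\alpha_1,\alpha_2\}$, where

$$\alpha_1=N\left(B^{-1/2}+\varepsilon_f^{2/3}\right),\qquad \alpha_2=N\left(N^{-1/2}+\varepsilon_f+(\varepsilon_f\varepsilon_g)^{1/2}+(\varepsilon_g^2/B)^{1/3}\right).$$

We prove the following in model (1).

1. The randomized polynomial-time algorithm $k$-SieveRatio has approximation ratio $O(\alpha\log^9N)$ and uses $O(\log^2N)$ rounds of queries (Theorem 1).

2. Every algorithm that makes $Q$ queries has approximation ratio $\Omega(\alpha/\log^4Q)$ (Theorem 2). Thus even $2^{N^{o(1)}}$ queries cannot improve on $\alpha$ by a polynomial factor.

3. With a separate size bound for each type, the optimal ratio is a maximum of such expressions, again up to logarithmic factors (Theorem 3).

The table lists some special cases.

| Setting | $\alpha$, up to a constant factor |
|---|---|
| $B=n$, $\varepsilon_f=\varepsilon_g=\varepsilon$ | $\min\{n,\ \sqrt{nk}+\varepsilon nk\}$ |
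| $B=n$, $\varepsilon_f=0$ | $\min\{n,\ k\sqrt n,\ \sqrt{nk}+k(\varepsilon_gn)^{2/3}\}$ |
| $B=n$, $k=1$, $\varepsilon_g=1/2$ | $\sqrt n+\varepsilon_f^{2/3}n$ |
| $k=1$, $\varepsilon_f=0$, $\varepsilon_g=1/2$ | $\min\{B,\ n/\sqrt B\}$ |

With an exact cost, one type and no constraint, constant error in the benefit leaves the ratio at $\widetilde\Theta(\sqrt n)$. With many types, or with a size constraint, the same error can cost a polynomial factor. The two errors also interact. For $k=1$ and $B=n$, each of $\varepsilon_f=n^{-1/2}$ and $\varepsilon_g=1/2$ alone gives $\widetilde\Theta(\sqrt n)$, but together they give $\widetilde\Theta(n^{2/3})$.

## 2 Related Work

For $k=1$ and exact oracles, Bai et al. [1] gave an $O(\sqrt n\log n)$-approximation and showed that the exponent $1/2$ is optimal. They built on the ellipsoidal approximation of Goemans et al. [4] and on the hard functions of [4,13]. In this special case we recover their exponent, with worse logarithmic factors. Greedy algorithms with curvature-dependent guarantees appear in [1,11,12], and for general $k$ in [2]. The works [12,14] allow non-submodular functions through the submodularity ratio. Those guarantees do not cover model (1), where an arbitrarily small error can destroy monotonicity or make the submodularity ratio zero.

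Model (1) has mainly been studied for maximization. Horel and Singer [6] gave a constant-factor guarantee under a size bound $B$ for error $O(1/B)$, and proved hardness for errors polynomially larger than $n^{-1/2}$. Zheng et al. [16] studied approximately $k$-submodular maximization. Hassidim and Singer [5] used averaging to handle random noise, and Crawford et al. [3] studied submodular-cost covering with an approximate oracle. We know of no earlier matching bounds for ratio minimization with inexact oracles, even for $k=1$.

Several of our ingredients have earlier sources. We use the multilinear extension of a $k$-submodular function [7], and sampling for submodular minimization problems goes back to Svitkina and Fleischer [13]. Our cost sieve resembles the cost-sharing mechanisms of [9], except that a rejected item remains present with its current probability. The hard instance combines and modifies the hidden cheap set of [4,13] and the hidden valuable set of [6]. The two kinds of size constraints are those of [10].

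## 3 Preliminaries

We write $X+u$ for $X\cup\{u\}$ and $h(u)$ for $h(\{u\})$. We assume $N\ge2$ and $f(\emptyset)=g(\emptyset)=0$. The following definition is equivalent to the usual one, by the characterization in [15].

**Definition 1 (monotone $k$-submodular function).** *A function $h$ on solutions is monotone $k$-submodular if*
$$h(X+u)-h(X)\ge h(Y+u)-h(Y)\ge0$$
*whenever $X\subseteq Y$ and the element of $u$ is unassigned in $Y$.*

In particular, a monotone submodular function on $2^U$ restricts to a monotone $k$-submodular function.

For $y\in[0,\frac1{2k}]^U$, let $R=R(y)$ be the random solution in which each element $v$ independently receives type $i$ with probability $y_{(v,i)}$. Each element is unassigned with probability at least $1/2$. Let $R_{-u}$ be $R$ with the element of $u$ made unassigned. For any function $h$ on solutions, put

$$h[y]=\mathbb E\,h(R),\qquad D_uh(y)=\mathbb E\,[h(R_{-u}+u)-h(R_{-u})]=\frac{\partial h[y]}{\partial y_u}.$$

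**Lemma 1.** *Let $h$ be monotone $k$-submodular with $h(\emptyset)=0$.*

*(a) If $y\le y'$, then $h[y]\le h[y']\le h[y]+\sum_u(y'_u-y_u)D_uh(y)$.*

*(b) For every $A\subseteq U$, we have $\sum_{u\in A}y_uD_uh(y)\le\mathbb E\,h(R\cap A)$.*

*(c) If $A$ is a solution, $\zeta\ge0$, and $h(A')\ge\zeta|A'|$ for all $A'\subseteq A$, then $\zeta|A|/2\le h[y]+\sum_{u\in A}D_uh(y)$.*

*Proof.* (a) We can couple the samples so that $R(y)\subseteq R(y')$. Hence $D_uh$ is nonnegative and nonincreasing. Integrate along the segment from $y$ to $y'$.

(b) The left side equals $\mathbb E\sum_{u\in R\cap A}(h(R)-h(R\setminus\{u\}))$. Order $R\cap A$. Each term is at most the marginal gain of $u$ over its predecessors, and these gains sum to $h(R\cap A)$.

(c) Let $A'$ consist of the items of $A$ whose elements are unassigned in $R$. Then $R\cup A'$ is a solution, and $R=R_{-u}$ for $u\in A'$. Therefore
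$$\zeta|A'|\le h(R\cup A')\le h(R)+\sum_{u\in A}\big(h(R_{-u}+u)-h(R_{-u})\big).$$
Take expectations and use $\mathbb E|A'|\ge|A|/2$. □

At a fixed solution $X$, an adversary can change every marginal gain by about $\varepsilon h(X)$. The next lemma shows that, after averaging, all items share a single error budget.

**Lemma 2.** *Let $h$ be as in Lemma 1, let $|\tilde h-h|\le\varepsilon h$, and let $M\ge0$ satisfy $h(u)\le M$ whenever $y_u>0$. Then*
$$\sum_uy_u\big(D_u\tilde h(y)-D_uh(y)\big)^2\le4\varepsilon^2(h[y]+M)^2.$$

*Proof.* Put $e=\tilde h-h$. Let $e_v$ be the conditional expectation of $e(R)$ given the state of element $v$. The variables $e_v-\mathbb E\,e(R)$ are projections of $e(R)$ onto mutually orthogonal subspaces. By Bessel's inequality, $\sum_v\mathrm{Var}(e_v)\le\mathbb E\,e(R)^2$.

The variance of $e_v$ is a sum over unordered pairs of states: each pair contributes the product of its probabilities times the squared difference of its values. Keeping only the pairs that contain the unassigned state gives
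$$\mathrm{Var}(e_v)\ge\tfrac12\sum_iy_{(v,i)}\big(D_{(v,i)}e(y)\big)^2.$$
So the sum in the lemma is at most $2\varepsilon^2\,\mathbb E\,h(R)^2$.

Now reveal the elements in order, and let $Z_v\in[0,M]$ be the increase of $h$ at element $v$. The sum $\sum_{w>v}Z_w$ is at most the value of $h$ on the part of $R$ after $v$. That value is independent of $Z_v$ and has mean at most $h[y]$. Hence
$$\mathbb E\,h(R)^2=\sum_v\mathbb E\Big[Z_v\Big(Z_v+2\sum_{w>v}Z_w\Big)\Big]\le h[y](M+2h[y])\le2(h[y]+M)^2.\qquad\square$$

## 4 The k-SieveRatio Algorithm

The algorithm maintains a pool $W$ of items and works in phases. A phase first finds a subset of $W$ whose random samples are cheap. It then halves the pool, keeping the items with the largest estimated gain in benefit. We show that each phase either produces samples with a good ratio or loses few items of a fixed near-optimal solution. The second outcome cannot occur in every phase, because the pool shrinks.

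Let $L=\max\{\lceil\log_2N\rceil,L_0\}$, where $L_0$ is a sufficiently large absolute constant, and let $T=2^{5L}$. The analysis is also valid for any larger integer $L$. To *estimate* $D_u\tilde h(y)$, we average $T$ independent samples of its defining difference. A *guess* is a triple $(C,s,p)$ such that

- $C=2^j\tilde f(u)>0$ for an item $u$ and an integer $0\le j\le L+1$;
- $s\in\{1,\dots,B\}$;
- $p$ is a power of two in $[2^{-3L},B/(2N)]$, so that $p\le1/(2k)$.

**Algorithm: $k$-SieveRatio**
**Input:** $V$, $k$, $B$, oracles $\tilde f,\tilde g$
**Output:** A solution of size at most $B$

1. Start a candidate list containing all single items.
2. For each guess $(C,s,p)$, set $W\leftarrow\{u:\tilde f(u)\le3C/2\}$ and $b\leftarrow16L^2C/s$. Run the following phase $L$ times.
   - (a) Set $A\leftarrow\text{CostSieve}(W,b,p)$ and $y\leftarrow p\mathbf 1_A$.
   - (b) Draw $T$ samples of $R(y)$. Split each into as few feasible blocks as possible, and add the blocks to the list.
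   - (c) Estimate $D_u\tilde g(y)$ for all $u\in A$. Replace $W$ by the $\min\{|A|,\lfloor|W|/2\rfloor\}$ items of $A$ with the largest estimates.
3. Return the candidate that minimizes $\tilde f/\tilde g$.

**Algorithm: CostSieve**
**Input:** Pool $W$, budget $b$, probability $p$
**Output:** A subset of $W$

1. Put $q_j=2^{j-L}p$ for $0\le j\le L$. Set $A_0\leftarrow W$ and $y^0\leftarrow q_0\mathbf 1_W$.
2. For $j=0,\dots,L-1$:
   - (a) Compute an estimate $d_u$ of $D_u\tilde f(y^j)$ for each $u\in A_j$.
   - (b) Set $A_{j+1}\leftarrow\{u\in A_j:q_jd_u\le b\}$ and $y^{j+1}\leftarrow y^j+q_j\mathbf 1_{A_{j+1}}$.
3. Return $A_L$.

In CostSieve, a surviving item doubles its probability, so $y^j_u=q_j$ on $A_j$. A rejected item keeps its current probability. Rejections therefore never raise the true marginal costs of the other items.

### 4.1 The Correct Guess

If $\mathrm{OPT}=0$, then some single item has ratio zero and the algorithm is optimal. Assume from now on that $\mathrm{OPT}>0$.

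**Lemma 3.** *There are a solution $S$, a number $\zeta>0$, and a guess $(C,s,p)$ with $s=|S|$, such that:*

*(a) $f(S)\le C$, and $g(S')\ge\zeta|S'|$ for all $S'\subseteq S$;*

*(b) $\rho:=C/(\zeta s)\le2L\cdot\mathrm{OPT}$;*

*(c) $p\,(100L^2\varepsilon_fN)^2\le s$, and $1/p=O(L^4)\,(N/B+\varepsilon_f^2N^2/s)$.*

*Proof.* Order an optimal solution $X^*$, and let $z_u$ be the gain in $g$ of item $u$ over its predecessors. These gains sum to $g(X^*)$, and $g(S')\ge\sum_{u\in S'}z_u$ for all $S'\subseteq X^*$. Sort them as $z_{(1)}\ge z_{(2)}\ge\cdots$. Since $\sum_{j\le n}1/j\le L$, some $s$ satisfies $sz_{(s)}\ge g(X^*)/L$. Let $S$ consist of the top $s$ items, and put $\zeta=z_{(s)}$.

Let $u$ maximize $f(u)$ over $S$. Then $0<f(u)\le f(S)\le nf(u)$. Take the least $j\ge0$ with $C=2^j\tilde f(u)\ge f(S)$. By (1), we have $j\le L+1$ and $C\le2f(S)$. This proves (a) and (b).

Take the largest allowed $p$ that satisfies the first inequality of (c). It exists because $p=2^{-3L}$ qualifies when $L\ge L_0$. Maximality gives the second inequality. □

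Fix this guess, and let $W_0$ be its initial pool. Then $S\subseteq W_0$. For $h\in\{f,g\}$ put $M_h=\max_{u\in W_0}h(u)$, and note that $M_f\le3C$.

Each sampled difference of $\tilde h$ has absolute value at most $2NM_h$. By Hoeffding's inequality, an estimate differs from $D_u\tilde h$ by more than $M_h/(32N)$ with probability $\exp(-\Omega(2^L))$. The guess uses at most $NL(L+1)$ estimates. In Lemmas 4 and 5 we assume that none of them exceeds this error.

### 4.2 The Cost of a Phase

**Lemma 4.** *If a phase starts with $|W|\ge s/2$, then CostSieve rejects at most $s/(4L)$ items of $S$, and*
$$f[p\mathbf 1_A]\le48L^3\rho\zeta|W|.$$

*Proof.* We prove by induction that $f[y^j]\le(2j+1)b|W|$. Initially,
$$f[y^0]\le3Cq_0|W|\le3C|W|/s\le b|W|.$$

Suppose the bound holds for some $j<L$, and put $e_u=D_u\tilde f(y^j)-D_uf(y^j)$. Since $M_f\le3C\le Lb|W|$, we have $f[y^j]+M_f\le4Lb|W|$. Lemmas 2 and 3(c) give

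$$\sum_{u\in A_j}(q_je_u)^2\le p\,(8\varepsilon_fLbN)^2\le\frac{b^2s}{150L^2}.\tag{2}$$

The sampling error of $d_u$ is at most $3C/(32N)\le b/4$. So every $u\in A_{j+1}$ has $q_jD_uf(y^j)\le5b/4+q_j|e_u|$. It follows that
$$f[y^{j+1}]-f[y^j]\le\tfrac54b|W|+\sum_{u\in A_j}q_j|e_u|\le\tfrac54b|W|+b\sqrt{s|W|/150}\le2b|W|,$$
where the first inequality uses Lemma 1(a), the second uses Cauchy–Schwarz and (2), and the third uses $s\le2|W|$. This completes the induction. As $p\mathbf 1_A\le y^L$, we obtain $f[p\mathbf 1_A]\le3Lb|W|=48L^3\rho\zeta|W|$.

An item rejected in step $j$ has $q_jD_uf(y^j)>b/2$ or $q_j|e_u|>b/4$. By Lemma 1(b),
$$\sum_{u\in S}y^j_uD_uf(y^j)\le f(S)\le C,$$
so at most $2C/b=s/(8L^2)$ items of $S$ are of the first kind. By (2), at most $16s/(150L^2)\le s/(8L^2)$ items are of the second kind. Summing over the $L$ steps proves the lemma. □

### 4.3 The Benefit of a Phase

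Define
$$\Gamma=\frac{\zeta}{100L}\min\Big\{s,\ \frac{\sqrt{ps}}{\varepsilon_g}\Big\},$$
where the second term is infinite if $\varepsilon_g=0$. While the benefit is below $\Gamma$, most items of $S$ still have a large marginal gain, and the oracle cannot hide it.

**Lemma 5.** *Suppose that $M_g<\Gamma/2$ and that a phase starts with $|W|\ge s/2$. Then at least one of the following holds for $y=p\mathbf 1_A$:*

*(i) $g[y]\ge\Gamma/2$;*

*(ii) $g[y]\ge p\zeta|W|/64$;*

*(iii) step 2(c) discards at most $s/(4L)$ items of $S\cap A$.*

*Proof.* Assume that (i) fails. Put $e_u=D_u\tilde g(y)-D_ug(y)$. By Lemma 2,
$$\sum_{u\in A}e_u^2\le\frac{4\varepsilon_g^2\Gamma^2}{p}\le\frac{4\zeta^2s}{(100L)^2}.$$
Call $u\in A$ *distorted* if $|e_u|>\zeta/16$. There are at most $s/(8L)$ distorted items. The sampling error is at most $M_g/(32N)\le\zeta/32$. Hence the estimate of an undistorted item is within $3\zeta/32$ of $D_ug(y)$.

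Let $P=\{u\in S\cap A:D_ug(y)<\zeta/4\}$. Lemma 1(c) gives $\zeta|P|/2\le\Gamma+\zeta|P|/4$, so $|P|\le s/(25L)$. Thus all but $s/(4L)$ items of $S\cap A$ have an estimate of at least $5\zeta/32$. If all of these are kept, then (iii) holds.

Otherwise, at least $\lfloor|W|/2\rfloor+1\ge|W|/2$ items have an estimate of at least $5\zeta/32$. At most $s/(8L)\le|W|/4$ of them are distorted. So at least $|W|/4$ items of $A$ have $D_ug(y)\ge\zeta/16$, and Lemma 1(b) gives (ii). □

The next lemma turns a ratio of expectations into a feasible solution.

**Lemma 6.** *If a phase has $g[y]>0$ and $f[y]\le\theta g[y]$ for some $\theta>0$, then step 2(b) adds a candidate of ratio at most $12L\theta$ with probability $1-\exp(-\Omega(2^L))$.*

*Proof.* Let $M=\max_{u\in A}g(u)$ and $Z=g(R)-f(R)/(2\theta)$. Then $Z\le nM$ and $\mathbb EZ\ge g[y]/2\ge pM/2$. Therefore $\Pr[Z>0]\ge p/(2n)\ge2^{-4L-1}$.

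We use the Chernoff bound $\Pr[Y\ge z]\le2^{-z}$, valid for a sum $Y$ of independent Bernoulli variables and $z\ge6\,\mathbb EY$. Since $\mathbb E|R|\le pN\le B/2$, the sample splits into at most $6L$ feasible blocks, except with probability at most $2^{-5L}$.

Both events hold with probability at least $2^{-4L-2}$. When they do, subadditivity gives a block with benefit at least $g(R)/(6L)>0$. Its cost is at most $f(R)<2\theta g(R)$. The lemma follows because $T=2^{5L}$ independent samples are drawn. □

**Theorem 1.** *In model (1), $k$-SieveRatio returns a solution of size at most $B$ and ratio $O(\alpha\log^9N)\cdot\mathrm{OPT}$ with probability at least $1-1/N$. It uses polynomially many queries and arithmetic operations, and $O(\log^2N)$ rounds of queries.*

*Proof.* There are polynomially many guesses, and they can run in parallel. Each uses $O(L^2)$ rounds. By (1), step 3 loses a factor of at most 9 against the best candidate, so it suffices to exhibit a good candidate.

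An item of $S$ has ratio at most $C/\zeta=\rho s$. By Lemma 3(b), this suffices if $s\le2\alpha$. Assume $s>2\alpha$. Since $\alpha\ge1$ and $s\le B$, we have $s\ge3$ and $\alpha\in\{\alpha_1,\alpha_2\}$. Lemma 3(c) gives
$$1/p=O(L^4)\,(N/B+\varepsilon_f^2N^2/\alpha).\tag{3}$$

*Case $\alpha=\alpha_1$.* In the first phase, $|S\cap A|\ge s/2$ by Lemma 4. Hence $g[y]\ge\mathbb E\,g(R\cap S)\ge\zeta ps/2$, and $f[y]/g[y]\le96L^3\rho N/(ps)$. By (3),
$$\frac N{ps}=O(L^4)\Big(\frac{N^2}{B\alpha}+\frac{\varepsilon_f^2N^3}{\alpha^2}\Big)=O(L^4\alpha).$$
Lemma 6 gives a candidate of ratio $O(L^8\alpha\rho)$.

*Case $\alpha=\alpha_2$.* Here $B\ge s>\alpha\ge\sqrt N$, so $N/B\le N/s\le\alpha$. Also $\alpha\ge\varepsilon_fN$. Thus (3) gives $1/p=O(L^4\alpha)$ and
$$\frac{\varepsilon_g^2N^2}{ps}=O(L^4)\Big(\frac{\varepsilon_g^2N^3}{B\alpha}+\frac{\varepsilon_f^2\varepsilon_g^2N^4}{\alpha^2}\Big)=O(L^4\alpha^2).$$
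Consequently $\zeta N/\Gamma=O(L^3\alpha)$. If $M_g\ge\Gamma/2$, some single item has ratio at most $6C/\Gamma\le6\rho\zeta N/\Gamma=O(L^3\alpha\rho)$.

Suppose instead that $M_g<\Gamma/2$. By Lemmas 4 and 5, each phase loses at most $s/(2L)$ items of $S$ until (i) or (ii) first holds. The pool therefore retains at least $s/2>1$ items until then. But after $L$ halvings it has at most one item. So (i) or (ii) holds in some phase that starts with $|W|\ge s/2$. In that phase,
$$\frac{f[y]}{g[y]}\le48L^3\rho\max\Big\{\frac{2\zeta N}{\Gamma},\frac{64}p\Big\}=O(L^7\alpha\rho).$$
Lemma 6 again gives a candidate of ratio $O(L^8\alpha\rho)$.

In both cases, $\rho\le2L\cdot\mathrm{OPT}$ yields the stated ratio. The failure probabilities of the estimates and of Lemma 6 sum to at most $2^{-L}\le1/N$ when $L\ge L_0$. □

## 5 A Nearly Matching Lower Bound

One family of instances covers all regimes. It hides a random solution that is both unusually cheap and unusually valuable. With high probability, every answer that the algorithm receives depends only on the size of its query.

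**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Fix $n,k$, a bound $1\le B\le n$, errors $\varepsilon_f,\varepsilon_g\in[0,1/2]$, and a randomized algorithm that makes at most $Q\ge2$ queries. On some instance of model (1), its output has ratio at least $c\,\alpha\cdot\mathrm{OPT}/\log^4Q$ with probability at least $0.9$.*

*Proof.* We may assume $\alpha\ge400$, since otherwise the claim is trivial for small $c$. Put
$$r=\frac\alpha4,\qquad\delta=\frac rN,\qquad m=\frac1\delta,\qquad\lambda=\ln(40(Q+1)),$$
$$\beta=4\lambda+8,\qquad\gamma=\frac{\min\{1,\varepsilon_f^2/\delta^2\}}{32\lambda^2}.$$
Since $\alpha\le n$, we have $\delta\le1/(4k)$. Draw the hidden solution $S=R(\delta\mathbf 1_U)$.

*The functions.* For $z\ge0$ let
$$\varphi(z)=\min\{z,\ m+2\lambda\sqrt{\delta z}/\varepsilon_g\},$$
with $\varphi(z)=z$ if $\varepsilon_g=0$. This function is concave, nondecreasing and 1-Lipschitz. For $X\subseteq U$ write $t=|X|$, $a=|X\cap S|$ and $\ell=t-a$. Define
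$$f(X)=\min\{t,\ \beta+\ell,\ \beta+m+\gamma\ell\},\qquad g(X)=\min\{r,\ a+\varphi(\ell)\}.$$

Both functions are normalized and monotone on $2^U$. The function $g$ is a truncation of a monotone submodular function, so it is submodular. For $f$, we use the fact that the minimum of two submodular functions is submodular if their difference is monotone [8]. This applies to $t$ and $\beta+\min\{\ell,m+\gamma\ell\}$, since adding an item raises the former by one and the latter by at most one. Thus $f$ and $g$ restrict to monotone $k$-submodular functions.

The size of $S$ has mean $r\ge100$ and variance at most $r$. By Chebyshev's inequality, $r/2\le|S|\le3r/2\le B$ with probability at least $24/25$. In that event,
$$\mathrm{OPT}\le f(S)/g(S)\le2\beta/r\le64\lambda/\alpha.\tag{4}$$

*The oracles.* Call a solution $X$ *typical* if $|a-\delta t|\le\sqrt{2\lambda\delta t}+\lambda$. For a fixed solution, $a$ is binomial with parameters $t$ and $\delta$. By Bernstein's inequality, the solution is typical with probability at least $1-2e^{-\lambda}$. A typical solution satisfies
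$$a\le2\delta t+2\lambda,\qquad\text{and}\qquad|a-\delta t|\le2\lambda\sqrt{\delta t}\ \text{ if }t>m.\tag{5}$$

On typical solutions, let the oracles return
$$f_0(t)=\min\{t,\ \beta+m+\gamma(1-\delta)t\},\qquad g_0(t)=\min\{r,\ \delta t+\varphi((1-\delta)t)\}.$$
On all other solutions they return the true values. Note that
$$f_0(t)\ge\max\{m,\gamma t/2\}\qquad\text{for }t>m.\tag{6}$$
We now verify (1) for a typical solution $X$.

Suppose that $\beta+\ell$ were smaller than both other terms in the definition of $f$. Then $a>\beta$ and $\ell<m/(1-\gamma)\le2m$. But (5) would give $a\le a/2+4+2\lambda$, that is, $a\le\beta$. Hence $f(X)=\min\{t,\beta+m+\gamma\ell\}$. For $t\le m$, this equals $f_0(t)$. For $t>m$, (5) and (6) give
$$\frac{|f(X)-f_0(t)|}{f_0(t)}\le\frac{2\gamma\lambda\sqrt{\delta t}}{\sqrt{m\gamma t/2}}=2\lambda\delta\sqrt{2\gamma}\le\frac{\varepsilon_f}2.$$
So $f(X)\ge f_0(t)/2$ and $|f(X)-f_0(t)|\le\varepsilon_ff(X)$.

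If $\varphi(t)=t$, then $\varphi$ is the identity on $[0,t]$, and $g(X)=g_0(t)$. Otherwise $t>m$ and $\varepsilon_g\varphi(t)\ge2\lambda\sqrt{\delta t}$. The map $\psi(z)=z+\varphi(t-z)$ is nondecreasing and 1-Lipschitz on $[0,t]$. By (5),
$$|\psi(a)-\psi(\delta t)|\le\varepsilon_g\varphi(t)=\varepsilon_g\psi(0)\le\varepsilon_g\psi(a).$$
Truncating both values at $r$ preserves this relative error bound. This proves (1).

*Typical feasible solutions are poor.* We claim that
$$g_0(t)\le192\lambda^3f_0(t)\qquad\text{for }1\le t\le B.\tag{7}$$
For $t\le m$, we have $g_0(t)\le t=f_0(t)$. For $t>m$, we use (6) in three cases.

- If $\delta\le N^{-1/2}$, then $g_0(t)\le r\le m\le f_0(t)$.

- If $\delta\le\varepsilon_f$, then $g_0(t)\le t\le64\lambda^2f_0(t)$.

- Otherwise put $w=\max\{m,\varepsilon_f^2t/\delta^2\}$, so that $w\le64\lambda^2f_0(t)$.

  Since $\delta\le\alpha_1/(4N)$, we have $\delta^2B\le1$ or $\delta^3\le\varepsilon_f^2$. Either inequality gives $\delta t\le w$.

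  Since $\delta\le\alpha_2/(4N)$ and the first two cases fail, we have $\delta^3B\le\varepsilon_g^2$ or $\delta^2\le\varepsilon_f\varepsilon_g$. The former gives $\sqrt{\delta t}/\varepsilon_g\le m\le w$. The latter gives
  $$\sqrt{\delta t}/\varepsilon_g\le\varepsilon_f\sqrt{\delta t}/\delta^2=\sqrt{m\cdot\varepsilon_f^2t/\delta^2}\le w.$$
  Therefore $g_0(t)\le\delta t+m+2\lambda\sqrt{\delta t}/\varepsilon_g\le3\lambda w$.

This proves (7). A typical solution has $f\ge f_0/2$ and $g\le2g_0$. Hence every typical feasible solution has ratio at least $1/(768\lambda^3)$.

*The algorithm outputs a typical solution.* Fix its random bits and run it on $(f_0,g_0)$. This is a valid instance, since both functions are concave and nondecreasing in $t$. The queries and the output of this run do not depend on $S$. They are all typical with probability at least $1-2(Q+1)e^{-\lambda}=19/20$, and in that event the run on $(\tilde f,\tilde g)$ is identical.

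By (4), the approximation ratio is $\Omega(\alpha/\lambda^4)$ with probability at least $0.91$ over $S$ and the random bits. Averaging gives a fixed $S$ for which the same bound holds. □

## 6 Individual Size Constraints

Now suppose that a feasible solution may contain at most $B_i$ items of type $i$, for integers $1\le B_i\le n$. Group $j$ consists of the $k_j$ types with $2^j\le B_i<2^{j+1}$. For nonempty groups put
$$N_j=nk_j,\qquad B^{(j)}=\min\{n,2^{j+1}k_j\},\qquad\alpha_{\rm ind}=\max_j\alpha(N_j,B^{(j)}).$$

**Theorem 3.** *In model (1) with individual size constraints, a randomized polynomial-time algorithm achieves approximation ratio $O(\alpha_{\rm ind}\log^{10}N)$ with probability at least $1-1/N$. For every algorithm making at most $Q\ge2$ queries, some instance forces approximation ratio $\Omega(\alpha_{\rm ind}/(\log^4Q\,\log N))$ with probability at least $0.9$.*

*Proof.* Let $L$ be defined from the full instance. We use two facts about group $j$. First, a feasible solution within the group has size at most $B^{(j)}$. Second, consider a random solution within the group whose item probabilities are at most $B^{(j)}/(2N_j)$. It has at most $2^j$ items of each type in expectation. By the Chernoff bound, it splits into at most $6L$ feasible blocks, except with probability at most $k2^{-6L}\le2^{-5L}$.

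For the upper bound, there are at most $L+1$ groups. By subadditivity of $g$ and monotonicity of $f$, the restriction of an optimal solution to some group has ratio at most $(L+1)\mathrm{OPT}$. Run $k$-SieveRatio on each group, with total bound $B^{(j)}$ and this value of $L$, splitting the samples according to the individual constraints. Single items are feasible, and the second fact keeps Lemma 6 valid. By the first fact and the proof of Theorem 1, the best candidate over all groups has the stated ratio.

For the lower bound, use the instance of Theorem 2 on a group that attains $\alpha_{\rm ind}$, with total bound $B^{(j)}$. Let the functions and oracles ignore all other types. By the first fact, (7) applies to every feasible output. By the second fact, except with probability at most $2^{-5L}$, the hidden solution contains a feasible block whose ratio is at most $6L$ times its own. So the bound (4) weakens by a factor of at most $6L$, and the rest of the proof is unchanged. □

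## 7 Conclusion

We determined, up to polylogarithmic factors, how well RS-$k$ minimization can be approximated from fixed oracles with relative errors of at most $1/2$, with or without size constraints. The algorithm rests on the fact that the errors in averaged marginal gains share one quadratic budget. A single family of hidden solutions shows that its guarantee is nearly optimal in every regime.

**Extensions.** We have not optimized the logarithmic factors or the number of samples, and the algorithm as stated is not intended to be practical. It would be useful to obtain the same ratio with a nearly linear number of queries. Our lower bound also uses errors that are coordinated with the hidden solution. It remains to determine how much better one can do when the errors are persistent but independent across solutions.
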